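# Optimality Conditions and Duality Gaps for a Class of Nonconvex Quadratic Programs with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs with $p$ homogeneous quadratic objectives, further objectives that are nonnegative support functions, $m$ centered ellipsoidal constraints and homogeneous linear equations. The constraints are split into prescribed blocks, the largest of size $k$, and the dual aggregates each block into one inequality. No generalized convexity is assumed. For concave quadratic objectives, the worst ratio between dual and primal bounds is $\min\{k,\sqrt k+p^2\}$, within a factor $O(\ln^2 2p)$. With one block and no support functions it is $\min\{m,\,p\ln 2m,\,p^2+\ln 2m\}$ up to constants and powers of $\ln 2p$, and it has exact order $p\ln m$ for $p^2\le m\le\exp(p/\ln^5 2p)$. If in this last setting the objectives may be indefinite, the worst ratio has order $\ln 2m$ for $p\le2$ and equals $m$ for $p\ge3$. The lower estimates apply to every bound certified by the weak duality theorem of Kim and Bae for weakly efficient solutions.

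## 1. Introduction and Preliminaries

Much work in multiobjective programming aims to carry duality beyond convex problems. Mond and Weir [11] introduced duals in which the constraints are divided into blocks and each block is replaced by a weighted sum. Yang et al. [17] used this construction for programs with support functions. Kim and Bae [8] added linear equations and obtained weak and strong duality under generalized $(F,\alpha,\rho,d)$-convexity. These theorems do not say how much of duality survives when their hypotheses fail.

Blockwise aggregation also appears in surrogate duality; see Greenberg and Pierskalla [6], Glover [5] and Müller et al. [12]. The closest quantitative results concern semidefinite relaxations. Nemirovski et al. [13] proved that the ratio has order $\ln m$ for one quadratic objective and $m$ centered ellipsoids. Luo et al. [10] obtained the order $p^2$ in a setting equivalent to $p$ concave objectives and one ellipsoid. Combining the two rounding arguments, as in So et al. [16], gives $O(p^2\ln 2m)$. He et al. [7] treated indefinite forms. None of these estimates allows support functions.

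In this paper we determine, up to logarithmic factors, how the gap of the block dual depends on the number of objectives.

- With concave quadratic objectives and support functions, about $k^{1/4}$ objectives cost no more than one. At about $k^{1/2}$ objectives the ratio reaches its trivial order $k$.
- Without support functions, the bound $p^2\ln 2m$ improves to $p\ln 2m$. For one block this is sharp over a wide range of $m$.
- Without concavity, the worst ratio for one block and no support functions jumps from order $\ln 2m$ to $m$ when a third objective is added.

We consider the following case of the problem in [8]:

$$
\text{(MPE)}\qquad
\begin{aligned}
&\text{Minimize}&&\varphi(x)=\big(-A_1(x),\dots,-A_p(x),\ s(x|D_1),\dots,s(x|D_{p'})\big)\\
&\text{subject to}&&g_j(x)=1-B_j(x)\ge0\quad(j=1,\dots,m),\qquad l(x)=0 .
\end{aligned}
$$

Here $x\in\mathbb R^n$, $p\ge1$ and $p'\ge0$. The $A_i$ and $B_j$ are quadratic forms, identified with their symmetric matrices, and $B_j\succeq0$. The map $l$ is linear. Each $D_i$ is a compact convex set containing $0$, and $s(x|D)=\max_{w\in D}\langle w,x\rangle$. The feasible set is denoted by $S$.

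Fix a partition $I_0,\dots,I_r$ of $\{1,\dots,m\}$ and put $k=\max_\alpha|I_\alpha|$. For $y\in\mathbb R^m_+$ let

$$
S(y)=\Big\{x:\ l(x)=0,\ \ \sum_{j\in I_\alpha}y_jg_j(x)\ge0\ \ (\alpha=0,\dots,r)\Big\}\supseteq S .
$$

Vector inequalities are componentwise. The letters $c,C$ denote positive absolute constants.

**Definition 1.1.** A vector $v$ with $v_i<0$ for $i\le p$ and $v_i>0$ for $i>p$ is a *lower bound* if no $x\in S$ satisfies $\varphi(x)<v$. For $\gamma\ge1$, the vector $v^\gamma$ is obtained by multiplying the first $p$ coordinates of $v$ by $\gamma$.

The value of a weakly efficient solution is a lower bound whenever its coordinates are nonzero.

**Definition 1.2.** The problem (MPE) belongs to the class

- $\mathcal N$ if all $A_i\succeq0$, with $p'$ arbitrary;
- $\mathcal S$ if all $A_i\succeq0$ and $p'=0$;
- $\mathcal Q$ if $p'=0$, with the $A_i$ arbitrary.

We need the lemma behind Bang's plank theorem.

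**Theorem 1.1** [1]. *Let $e_1,\dots,e_p$ be Euclidean vectors, $m_i\in\mathbb R$ and $w_i>0$. There are signs $\varepsilon_i$ such that $b=\sum_i\varepsilon_iw_ie_i$ satisfies $|m_i+\langle e_i,b\rangle|\ge w_i|e_i|^2$ for all $i$.*

Indeed, one maximizes $|b|^2+2\sum_i\varepsilon_iw_im_i$ and compares with a change of one sign. Besides Hoeffding's inequality, we use three further results.

- *Prékopa [14].* Integrating a log-concave function over some of its variables gives a log-concave function.
- *Hanson–Wright [15].* If $\xi$ is uniform on $[-1,1]^T$ and $G$ is symmetric, then $\Pr(|\xi^TG\xi-\tfrac13\operatorname{tr}G|\ge t)\le2\exp(-c\min\{t^2/\|G\|_F^2,\ t/\|G\|\})$.
- *Brickman [3].* For $N\ge3$, the image of the unit sphere of $\mathbb R^N$ under a pair of quadratic forms is convex.

## 2. Optimality Conditions

This section gives multiplier rules which hold up to a factor $\gamma$. We begin with a substitute for Gordan's theorem on an arbitrary set. The potential in part (a) follows the barrier method of Batson et al. [2].

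**Lemma 2.1.** *Suppose that $X\subseteq\mathbb R^n$ meets $S(y)$ for every $y\ge0$.*

*(a) For each integer $T\ge\sqrt k$ there are $x_1,\dots,x_T\in X$ with $\sum_tB_j(x_t)^{1/2}\le20T$ for all $j$.*

*(b) For each $\varepsilon>0$ there is a finitely supported probability measure $\mu$ on $X$ with $\mathbb E_\mu B_j<1+\varepsilon$ for all $j$.*

*Proof.* (a) We maintain numbers $d_j>0$ such that $U_\alpha=\sum_{j\in I_\alpha}d_j^{-2}\le1/200$ for every block. Initially $d_j=15\sqrt k$. At each step put $V_\alpha=\sum_{j\in I_\alpha}d_j^{-3}$ and

$$
y_j=\tfrac12\big(d_j^{-2}/U_\alpha+d_j^{-3}/V_\alpha\big),\qquad j\in I_\alpha .
$$

Choose $x_t\in X\cap S(y)$ and let $h_j=B_j(x_t)^{1/2}$. Then $\sum_{j\in I_\alpha}y_jh_j^2\le1$. Hence $h_j\le d_j/10$, and the Cauchy–Schwarz inequality gives $\sum_{j\in I_\alpha}d_j^{-3}h_j\le\sqrt2\,V_\alpha$.

Replace $d_j$ by $d_j-h_j+5>0$. For $0\le a\le\frac1{10}$ and $0\le b\le\frac12$ we have

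$$
(1-a+b)^{-2}\le1+3a-b ,
$$

because the left side is convex and the inequality holds at the four corners. Taking $a=h_j/d_j$ and $b=5/d_j$, we see that $U_\alpha$ increases by at most $(3\sqrt2-5)V_\alpha\le0$. After $T$ steps, positivity of $d_j$ gives $\sum_tB_j(x_t)^{1/2}<15\sqrt k+5T\le20T$.

(b) Otherwise the convex hull of $\{(B_j(x))_j:x\in X\}$ misses $(-\infty,1+\varepsilon)^m$. Separation gives a probability vector $y$ with $\sum_jy_jB_j\ge1+\varepsilon$ on $X$. Then $X\cap S(y)=\emptyset$. ∎

The next lemma combines the points of part (a) without cancellation in any objective. Its weights are a variant of Lewis's change of density [9].

**Lemma 2.2.** *Let $T\ge Cp^2\ln^22p$, and let $u_{it}$ $(i\le p,\ t\le T)$ be Euclidean vectors of norm at least $1$. There is $\theta\in[0,1]^T$ such that*

$$
\Big|\sum_t\theta_tu_{it}\Big|^2\ge T/192\qquad(i=1,\dots,p).
$$

*Proof.* Let $d=\lceil C_0\ln2p\rceil$, with $C_0$ a large absolute constant. We may assume $T\ge2d^2p^2$. Put $\hat u_{it}=u_{it}/|u_{it}|$.

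Let $J$ be the set of $i$ for which some unit vector $\eta_i$ satisfies $\sum_t\langle\eta_i,\hat u_{it}\rangle^2\ge T/d$. For $i\in J$ put $a_{it}=\langle\eta_i,u_{it}\rangle$. Then

$$
\sum_t\min\{a_{it}^2,1\}\ge T/d. \tag{1}
$$

*Choice of weights.* For $h\in(0,1]^T$ let $e_i=(h_ta_{it})_t\in\mathbb R^T$ and $N_i=(1+|e_i|^2)^{1/2}$. Choose $h$ to maximize

$$
\sum_t\ln h_t-dp\sum_{i\in J}\ln N_i .
$$

A maximum exists because $N_i\ge1$. Differentiating in $h_t$ gives

$$
\sum_{i\in J}\frac{h_t^2a_{it}^2}{N_i^2}\le\frac1{dp},\qquad\text{with equality if }h_t<1. \tag{2}
$$

The left sides of (2) have sum at most $p$. So at most $dp^2\le T/(2d)$ indices have $h_t<1$. By (1), $|e_i|^2\ge T/(2d)\ge1$ for $i\in J$.

*Choice of $\theta$.* Apply Theorem 1.1 to the $e_i$, $i\in J$, with $w_i=\sqrt d/N_i$ and $m_i=2\sum_ta_{it}$. The resulting vector $b$ satisfies

$$
|m_i+\langle e_i,b\rangle|\ge\sqrt{d/2}\,|e_i| .
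$$

By (2) and the Cauchy–Schwarz inequality, $|b_t|\le1$ for all $t$. Let $\xi$ be uniform on $[-1,1]^T$ and set

$$
\theta_t=\tfrac14\big(2+h_t(b_t+\xi_t)\big)\in[0,1],\qquad Z_i=4\sum_t\theta_tu_{it}.
$$

It suffices to show that $\Pr(|Z_i|^2<T/12)<1/p$ for each $i$.

Let $i\in J$. Then $\langle\eta_i,Z_i\rangle=m_i+\langle e_i,b\rangle+\langle e_i,\xi\rangle$. By Hoeffding's inequality, $|\langle e_i,\xi\rangle|\le\sqrt d\,|e_i|/4$ except with probability $2e^{-d/32}$. Outside that event,

$$
|Z_i|\ge\big(2^{-1/2}-\tfrac14\big)\sqrt{T/2}\ge\sqrt{T/12}.
$$

Let $i\notin J$. We have $Z_i=z_0+\sum_tc_t\xi_t\hat u_{it}$, with $z_0$ fixed and $c_t\ge0$. Moreover $c_t\ge1$ on $U=\{t:h_t=1\}$, and $|U|\ge T/2$.

For any linear image $Y$ of $\xi$ and any centered ball $K$, the function $z\mapsto\Pr(z+Y\in K)$ is even and log-concave by Prékopa's theorem. It is therefore nonincreasing along rays from $0$. Thus deleting $z_0$ can only increase $\Pr(Z_i\in K)$. Conditioning on $\xi_t$ shows that the same holds when we then decrease $c_t$. Consequently

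$$
\Pr(|Z_i|^2\le T/12)\le\Pr\Big(\Big|\sum_{t\in U}\xi_t\hat u_{it}\Big|^2\le T/12\Big).
$$

The Gram matrix $G$ of the $\hat u_{it}$, $t\in U$, has $\operatorname{tr}G\ge T/2$, $\|G\|\le T/d$ and $\|G\|_F^2\le T^2/d$. By the Hanson–Wright inequality the last probability is at most $2e^{-cd}$. A large $C_0$ completes the proof. ∎

**Lemma 2.3.** *(a) If $\zeta$ is a standard Gaussian vector, $B_j\succeq0$ and $\operatorname{tr}B_j\le2$, then $\mathbb E\max_{j\le m}B_j(\zeta)\le8\ln2m$.*

*(b) Let $G$ be a Gaussian vector with any mean and with covariance eigenvalues $\lambda_a$. If $\lambda,d>0$ and $\sum_a\min\{\lambda_a,\lambda\}\ge\lambda d$, then $\Pr(|G|^2\le\lambda d/4)\le e^{-d/4}$.*

*Proof.* (a) Diagonalization gives $\mathbb E\exp(B_j(\zeta)/8)\le\sqrt2$. Sum over $j$ and use Jensen's inequality.

(b) Since $1+2t\ge3^{\min\{t,1\}}$ for $t\ge0$,

$$
\mathbb E\exp(-|G|^2/\lambda)\le\prod_a(1+2\lambda_a/\lambda)^{-1/2}\le3^{-d/2}.
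$$

Markov's inequality gives the bound $e^{d/4}3^{-d/2}\le e^{-d/4}$. ∎

**Theorem 2.1** (Necessary Optimality Conditions). *Let $v$ be a lower bound for (MPE), and let $\gamma\ge1$ satisfy one of the following:*

*(a) $\gamma>k$;*

*(b) the problem is in $\mathcal N$ and $\gamma>C(\sqrt k+p^2\ln^22p)$;*

*(c) the problem is in $\mathcal S$ and $\gamma>Cp\ln2m$;*

*(d) the problem is in $\mathcal S$ and $\gamma>C(p^2\ln2p+\ln2m)$;*

*(e) the problem is in $\mathcal Q$, $p\le2$ and $\gamma>C\ln2m$.*

*Then there is $y\ge0$ such that no $x\in S(y)$ satisfies $\varphi(x)<v^\gamma$.*

*Proof.* Suppose not. Rescale the $A_i$ so that $\gamma v_i=-1$ for $i\le p$. The set

$$
X=\{x:\ l(x)=0,\ \varphi(x)<v^\gamma\}
$$

meets every $S(y)$, and all $A_i>1$ on $X$. We reach a contradiction by finding $z\in S$ with $A_i(z)>1/\gamma$ for $i\le p$ and $s(z|D_i)<v_{p+i}$ for $i\le p'$.

(a) Take $y=(1,\dots,1)$ and $x\in X\cap S(y)$. All $B_j(x)\le k$, so $z=x/\sqrt k$ works.

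(b) Let $T$ be the least integer allowed by both Lemma 2.1(a) and Lemma 2.2. Take the points $x_t$ of the former and apply the latter to $u_{it}=A_i^{1/2}x_t$. Put

$$
z=\frac1{20T}\sum_t\theta_tx_t .
$$

The triangle inequality for $B_j^{1/2}$ gives $z\in S$. The support functions are nonnegative and sublinear, so $s(z|D_i)\le\max_ts(x_t|D_i)<v_{p+i}$. Finally $A_i(z)\ge1/(76800\,T)>1/\gamma$.

In the remaining cases take $\mu$ from Lemma 2.1(b) with $\varepsilon=1$. We work in the span of its support, which lies in $\ker l$, and choose coordinates in which $\mathbb E_\mu xx^T=I$. Then

$$
\operatorname{tr}A_i\ge1,\qquad\operatorname{tr}B_j\le2,\qquad B_j(z)\le2|z|^2. \tag{3}
$$

By homogeneity it suffices to find $z$ with all $A_i(z)\ge c$ and all $B_j(z)$ bounded by a constant times the asserted order. Let $\zeta$ be a standard Gaussian vector and $d=\lceil4\ln10p\rceil$.

(c) By (a) we may assume $p\le m$. Put $\lambda=1/(100d)$. For a subspace $W$, let $P$ be the orthogonal projection onto $W$, and put $Q=I-P$ and $R_i=p\,QA_iQ$.

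Start with $W=\{0\}$. As long as some unmarked $i$ has fewer than $d$ eigenvalues of $R_i$ above $\lambda$, mark $i$ and add the corresponding eigenvectors to $W$. From then on $\|R_i\|\le\lambda$, since $W$ only grows. At the end $\dim W\le pd$.

Call $i$ *spread* if the eigenvalues $\lambda_a$ of the final $R_i$ satisfy $\sum_a\min\{\lambda_a,\lambda\}\ge\lambda d$. Every unmarked index is spread. Hence an index which is not spread satisfies

$$
\|R_i\|\le\lambda,\qquad\mathbb E_\mu A_i(Qx)=\frac{\operatorname{tr}R_i}p<\frac1{100p}.
$$

By Markov's inequality, some $x$ in the support of $\mu$ has

$$
|Px|^2\le3pd,\qquad\sum_{i\text{ not spread}}A_i(Qx)\le0.03 .
$$

Fix this $x$ and put $z=Px+\sqrt p\,Q\zeta$. The covariance of $A_i^{1/2}z$ has the same nonzero eigenvalues as $R_i$.

If $i$ is spread, Lemma 2.3(b) gives $A_i(z)\ge1/400$ except with probability $1/(10p)$.

If $i$ is not spread, the mean $A_i^{1/2}Px$ has norm at least $1-\sqrt{0.03}>0.8$. The component of $A_i^{1/2}z$ along this mean has variance at most $\lambda$. So $A_i(z)\ge1/4$ except with probability $\exp(-0.09/(2\lambda))\le1/(10p)$.

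By Lemma 2.3(a), with probability at least $1/2$ all $B_j(Q\zeta)\le16\ln2m$. All these events therefore occur together for some $\zeta$, and then

$$
B_j(z)\le12pd+32p\ln2m\le Cp\ln2m .
$$

(d) For each $i$ with $\|A_i\|\ge1/d$ choose a unit vector $e_i$ such that $A_i(z)\ge\langle e_i,z\rangle^2/d$ for all $z$. Theorem 1.1 gives $b$ with $|b|\le p$ and $|\langle e_i,b\rangle|\ge1$ for these $i$. Put $z=2\sqrt d\,b+\zeta$.

For these indices $A_i(z)\ge1$ except with probability $2e^{-d/2}\le1/(10p)$. For the other indices, (3) and Lemma 2.3(b) with $\lambda=1/d$ give $A_i(z)\ge1/4$ except with probability $1/(10p)$. With probability at least $1/2$, all $B_j(z)\le16dp^2+32\ln2m$.

(e) We may assume $p=2$. We use a fourth moment estimate, as in [7]. A centered quadratic form $Y\not\equiv0$ in $\zeta$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hence

$$
\Pr(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac1{60}. \tag{4}
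$$

Take independent copies $\zeta_1,\dots,\zeta_{600}$ of $\zeta$ and put

$$
Y_a=\big(A_1(\zeta_a)-\operatorname{tr}A_1,\ A_2(\zeta_a)-\operatorname{tr}A_2\big).
$$

For $w\in\mathbb R^2\setminus\{0\}$, let $H(w)$ be the set of nonzero vectors with argument in $[\arg w,\arg w+\pi)$. Then $\Pr(Y_a\in H(w))\le59/60$. To see this, apply (4) to the component of $Y_a$ along the outer normal of $H(w)$. If that component vanishes identically, use the component along $-w$; if both vanish, $Y_a=0\notin H(w)$.

If $0\notin\operatorname{conv}\{Y_a\}$, then all these vectors lie in $H(Y_a)$ for some $a$. This has probability at most $600(59/60)^{599}<0.1$. By Lemma 2.3(a) we can therefore fix the $\zeta_a$ so that $0\in\operatorname{conv}\{Y_a\}$ and $\sum_aB_j(\zeta_a)\le C\ln2m$ for all $j$.

Brickman's theorem gives a unit vector $\xi\in\mathbb R^{600}$ such that $z=\sum_a\xi_a\zeta_a$ has $A_i(z)=\operatorname{tr}A_i\ge1$ for $i=1,2$. By the Cauchy–Schwarz inequality, $B_j(z)\le\sum_aB_j(\zeta_a)$. ∎

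## 3. Duality Theorems

We associate with (MPE) the block dual

$$
\text{(MDB)}\qquad\text{Maximize } v\quad\text{subject to}\quad y\ge0,\quad\text{no }x\in S(y)\text{ satisfies }\varphi(x)<v .
$$

It is a vector form of the dual in [6]. We call $v$ *dual feasible* if $(v,y)$ is feasible for some $y$.

We compare it with the dual (MDE) of [8]. Write each objective as a differentiable part $f_i$ plus a support function, one of the two being zero. For a feasible point $(u,\lambda,w,y,z)$ of (MDE) put

$$
L_i=f_i+\langle w_i,\cdot\rangle-\sum_{j\in I_0}y_jg_j+z^Tl,\qquad G_\beta=-\sum_{j\in I_\beta}y_jg_j\quad(\beta=1,\dots,r).
$$

Here $\lambda$ is a probability vector, $y\ge0$, and $w_i$ lies in the set defining the $i$-th support function. The remaining constraints of (MDE) are $G_\beta(u)\ge0$ and stationarity of $\sum_i\lambda_iL_i+\sum_\beta G_\beta$ at $u$. The objective value is $(L_i(u))_i$.

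**Theorem 3.1** (Weak Duality). *If $v$ is dual feasible, no $x\in S$ satisfies $\varphi(x)<v$. Moreover, suppose that a feasible point of (MDE) satisfies the generalized convexity hypotheses of [8, Theorem 3.1], with the defining implications holding for all $x\in\mathbb R^n$ as in [8]. Then its objective value is dual feasible for (MDB).*

*Proof.* The first claim follows from $S\subseteq S(y)$. For the second, suppose that $x\in S(y)$ and $\varphi_i(x)<L_i(u)$ for all $i$. Then

$$
L_i(x)\le\varphi_i(x)<L_i(u),\qquad G_\beta(x)\le0\le G_\beta(u).
$$

As in [8], the pseudoconvexity and quasiconvexity hypotheses, with the sign condition on their parameters, give

$$
F\Big(x,u;\alpha(x,u)\sum_i\lambda_i\nabla L_i(u)\Big)+\sum_\beta F\big(x,u;\alpha(x,u)\nabla G_\beta(u)\big)<0 .
$$

This contradicts stationarity and the sublinearity of $F$. ∎

The *duality ratio* of a problem is the infimum of the $\gamma\ge1$ such that $v^\gamma$ is dual feasible for every lower bound $v$. For fixed $p$ and a fixed partition, let $\Gamma_{\mathcal N}$, $\Gamma_{\mathcal S}$ and $\Gamma_{\mathcal Q}$ be its suprema over the three classes, in all dimensions.

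The upper estimates below follow from Theorem 2.1. For the lower estimates we use the following criterion.

**Lemma 3.1.** *Let $l=0$, and let $B_j=0$ outside one block. Suppose that a finitely supported probability measure satisfies $\mathbb EB_j\le1$ for all $j$, and that all $A_i\ge1$ and all $s(\cdot|D_i)\le1$ on its support. Let $\omega>0$ be such that $\min_iA_i(x)\le\omega$ whenever $x\in S$ and all $s(x|D_i)\le2$. Then the duality ratio is at least $1/\omega$.*

*Proof.* The vector $v=(-\omega,\dots,-\omega,2,\dots,2)$ is a lower bound. For each $y\ge0$ the only nontrivial block sum has nonnegative mean, so some point $x$ of the support lies in $S(y)$. If $\gamma<1/\omega$, then $\varphi(x)<v^\gamma$. ∎

In the examples all nonzero $B_j$ are placed in a largest block. Objectives are repeated if fewer than $p$ are needed.

**Theorem 3.2** (Approximate Strong Duality with Support Functions). *For every $p$ and every partition,*

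$$
c\min\Big\{k,\ \sqrt k+\frac{p^2}{\ln^22p}\Big\}\le\Gamma_{\mathcal N}\le C\min\big\{k,\ \sqrt k+p^2\ln^22p\big\}.
$$

*Proof.* We may assume $k\ge2$. In $\mathbb R^k$ take the constraints $kx_t^2\le1$ and the uniform measure on the unit vectors $e_t$. Use one support function, with

$$
D=\operatorname{conv}\{(1,\dots,1),-Me_1,\dots,-Me_k\}.
$$

Then $0\in D$ and $s(e_t|D)=1$. As $M\to\infty$, the compact sets $\{x\in S:s(x|D)\le2\}$ decrease to

$$
K=\Big\{x:\ 0\le x_t\le k^{-1/2},\ \ \sigma:=\sum_tx_t\le2\Big\}.
$$

By Lemma 3.1 it suffices to bound $\min_iA_i$ on $K$. The choice $A_i(x)=|x|^2$ gives $\Gamma_{\mathcal N}\ge\sqrt k/2$.

Now let $d=\lceil8\ln k\rceil$ and suppose $N=\lfloor p/d\rfloor\ge1$. By Hoeffding's inequality and greedy selection there are words $c_1,\dots,c_k\in\{0,1\}^d$ with mutual Hamming distances at least $d/4$. Divide $[\frac1{16},\frac{15}{16}]$ into $N$ equal intervals. For each midpoint $\beta$ and each $a\le d$, take as an objective form the square of

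$$
\ell_{a,\beta}(x)=16\sum_t\big(c_t(a)-\beta\big)x_t .
$$

There are at most $p$ such forms, and $|\ell_{a,\beta}(e_t)|\ge1$.

Let $x\in K$. If $\sigma<2k^{-1/2}$, then all $|\ell_{a,\beta}(x)|\le32k^{-1/2}$.

Otherwise $x/\sigma$ is a probability vector with entries at most $1/2$. Two words drawn independently from it have expected distance at least $d/8$. With $\pi_a=\sum_tc_t(a)x_t/\sigma$, this says

$$
\sum_a2\pi_a(1-\pi_a)\ge d/8 .
$$

So some $\pi_a$ lies in $[\frac1{16},\frac{15}{16}]$. The nearest midpoint $\beta$ gives $|\ell_{a,\beta}(x)|=16\sigma|\pi_a-\beta|\le16/N$.

Hence $\Gamma_{\mathcal N}\ge c\min\{k,N^2\}$. If $p\le k^{1/4}$, or if $p$ is bounded by an absolute constant, the bound $\sqrt k/2$ suffices. Otherwise $d\le\lceil32\ln p\rceil$, so $N\ge cp/\ln2p$. ∎

**Theorem 3.3** (Approximate Strong Duality for Concave Objectives). *For every $p$ and every partition,*

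$$
c\min\Big\{k,\ p\ln\Big(2+\frac kp\Big),\ \frac{p^2}{\ln^52p}+\ln2k\Big\}\le\Gamma_{\mathcal S}\le C\min\big\{k,\ p\ln2m,\ p^2\ln2p+\ln2m\big\}.
$$

*Proof.* We use three examples.

*(i) The bound $\min\{p,k\}$.* Put $N=\min\{p,k\}$. In $\mathbb R^N$ take the constraints $Nx_t^2\le1$ and the uniform measure on the $e_t$. Let

$$
\ell_i(x)=\sum_{t<i}x_t-\sum_{t\ge i}x_t\quad(1\le i\le N+1),\qquad A_i=\ell_i^2\quad(i\le N).
$$

On $S$, consecutive $\ell_i$ differ by at most $2/\sqrt N$, and $\ell_{N+1}=-\ell_1$. So some $|\ell_i(x)|\le1/\sqrt N$, and $\Gamma_{\mathcal S}\ge N$.

*(ii) The bound $c\ln2k$.* This is the familiar logarithmic example; compare [13]. A $\frac12$-net $E_N$ of the unit sphere of $\mathbb R^N$ can be chosen with at most $5^N$ points, and it satisfies $|w|\le2\max_{e\in E_N}\langle e,w\rangle$. For $k\ge5$ take $N=\lfloor\log_5k\rfloor$, the form $|w|^2$ and the constraints $N\langle e,w\rangle^2\le1$, $e\in E_N$. The uniform measure on an orthonormal basis gives $\Gamma_{\mathcal S}\ge N/4$.

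*(iii) Multiplying the two losses.* Let $p$ be large and $k\ge5p$. Put

$$
d=\lfloor\log_2(p/2)\rfloor,\quad T=2^d,\quad N=\lfloor\log_5(k/p)\rfloor,\quad\delta=\frac{40\ln^2p}p\le\frac12 .
$$

The variables are scalars $z_{a,0},z_{a,1}$ for $a\le d$, and vectors $w_u\in\mathbb R^N$ for $u\in\{0,1\}^d$. The constraints are

$$
z_{a,0}^2\le1,\qquad z_{a,1}^2\le1,\qquad TN\langle e,w_u\rangle^2\le1\quad(e\in E_N).
$$

There are at most $2d+T5^N\le k$ of them. They imply $|w_u|^2\le4/(TN)$.

The first group of objectives forces a choice in each pair $(z_{a,0},z_{a,1})$. It consists of the squares of

$$
z_{a,0}\pm Hz_{a,1},\qquad z_{a,1}\pm Hz_{a,0}, \tag{5}
$$

where $H$ runs through the integer powers of $1+\delta$ in $[1,1/\delta]$. Their number is at most $4d(1+2\delta^{-1}\ln p)\le p/2$. The second group consists of the $T\le p/2$ forms

$$
A_u=\sum_az_{a,1-u_a}^2+|w_u|^2 .
$$

To define the measure, choose $u$ uniformly. Put $z_{a,u_a}=1$ for all $a$, let $w_u$ be a uniformly chosen basis vector, and set all other variables to zero. Each constraint form has mean at most $1$. Each form in (5) has absolute value at least $1$. Also $A_u=1$, and $A_{u'}\ge1$ for $u'\ne u$.

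Now take a feasible point at which all forms (5) exceed $\delta$ in absolute value. We claim that in each pair one variable is smaller than $\delta$ in absolute value. Otherwise, say $\delta\le|z_{a,1}|\le|z_{a,0}|\le1$. Choose $H$ with $H\le|z_{a,0}/z_{a,1}|<(1+\delta)H$. Then

$$
0\le|z_{a,0}|-H|z_{a,1}|\le\delta,
$$

a contradiction. So some $u$ has $|z_{a,1-u_a}|<\delta$ for all $a$, and $A_u\le d\delta^2+4/(TN)$.

At every other feasible point some objective form is at most $\delta^2$. Lemma 3.1 gives

$$
\Gamma_{\mathcal S}\ge\Big(d\delta^2+\frac4{TN}\Big)^{-1}\ge c\min\Big\{\frac{p^2}{\ln^5p},\ p\ln\frac kp\Big\}.
$$

The stated lower bound follows from (i) if $k<5p$, from (ii) if $p$ is bounded, and from (ii) and (iii) otherwise. ∎

Intersections of three real quadrics can have many components [4]. The next proof uses three explicit quadrics which cut out exactly the coordinate axes.

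**Theorem 3.4** (Indefinite Objectives). *For every partition,*

$$
c\ln2k\le\Gamma_{\mathcal Q}\le C\ln2m\quad\text{if }p\le2,\qquad\qquad\Gamma_{\mathcal Q}=k\quad\text{if }p\ge3 .
$$

*Proof.* By Theorem 2.1 and example (ii), only $\Gamma_{\mathcal Q}\ge k$ for $p=3$ remains. Let $u_t=(1,t)^T$, and for $x\in\mathbb R^k$ define

$$
R(x)=\Big(\sum_tx_tu_t\Big)\Big(\sum_tx_tu_t\Big)^T-\sum_tx_t^2u_tu_t^T .
$$

There are unique quadratic forms $q_1,q_2,q_3$ such that

$$
R(x)=q_1(x)\begin{pmatrix}1&0\\0&0\end{pmatrix}+q_2(x)\begin{pmatrix}0&0\\0&1\end{pmatrix}+q_3(x)\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

They vanish on the coordinate axes. Conversely, suppose all $q_i(x)\ge0$. Then $R(x)\succeq0$, so $\sum_tx_t^2u_tu_t^T$ has rank at most one. The $u_t$ are pairwise independent, so $x$ lies on an axis. In particular, $\min_iq_i\le0$ everywhere.

Take the constraints $kx_t^2\le1$, the uniform measure on the $e_t$, and

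$$
A_i(x)=|x|^2+Mq_i(x).
$$

Let $x_M$ maximize $\min_iA_i$ on $S$, with value $\omega_M\ge1/k$. Then $\omega_M\le|x_M|^2\le1$ and all $q_i(x_M)\ge-1/M$. As $M\to\infty$, every limit point of $x_M$ lies on an axis. Hence $\omega_M\to1/k$, and Lemma 3.1 applies. ∎

**Remark 3.1.** By Theorem 3.1, no choice of $F,\alpha,\rho,d$ lets [8, Theorem 3.1] beat these lower estimates. The upper estimates are proved for (MDB) only; they do not supply stationary points feasible for (MDE). We have not determined the exact powers of $\ln2p$. Nor do we treat objectives in which a quadratic form and a support function are added together.

## 4. Special Cases

We record several consequences.

**(1) The two thresholds.** If $p\le k^{1/4}/\ln2k$, then $\Gamma_{\mathcal N}$ has exact order $\sqrt k$. If $p\ge\sqrt k\ln2k$, it has exact order $k$. Thus in the second range the best multipliers give the same worst-case order as $y=(1,\dots,1)$.

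**(2) One block.** The partitions of the Wolfe and Mond–Weir duals have $k=m$. In this case $\Gamma_{\mathcal S}$ has exact order $p\ln m$ for $p^2\le m\le\exp(p/\ln^52p)$, and exact order $\ln2m$ for $\ln2m\ge p^2\ln2p$. Since $\ln2m\le C\ln(2p)\ln(2+m/p)$, the two sides of Theorem 3.3 agree for all $p$ and $m$, up to a constant and a power of $\ln2p$.

**(3) Objectives of rank one.** If $p'=0$ and each $A_i$ is the square of a linear form, the worst ratio is exactly $\min\{p,k\}$. The lower bound is example (i).

For the upper bound $p$, use Lemma 2.1(b) and the coordinates of (3), now with $\operatorname{tr}B_j<1+\varepsilon$. Let $P$ project onto the span of the vectors representing the $p$ linear forms. Some $x$ in the support has $|Px|^2\le p$. Then $A_i(Px)=A_i(x)>1$ and $B_j(Px)\le(1+\varepsilon)p$.

**(4) Semidefinite relaxation.** The proof of Theorem 2.1(d) uses only (3). It therefore also rounds a feasible matrix of the standard semidefinite relaxation of

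$$
\max\{\min_iA_i(x):\ B_j(x)\le1,\ j\le m\},\qquad A_i,B_j\succeq0 .
$$

This relaxation has ratio $O(p^2\ln2p+\ln2m)$, a sum in place of the product obtained as in [16]. The term $p^2$ is necessary by [10]. Theorem 2.1(c) avoids it because (MDB) keeps the objectives separate.

**(5) Overlapping aggregations.** Suppose that $r\le m$ aggregations may overlap and may depend on the data, as in [5, 12]. Normalize their weights to probability vectors $y^1,\dots,y^r$. Since $\sum_t\max_\alpha y^\alpha_t\le r$, some $t$ has $y_t^\alpha\le r/m$ for all $\alpha$. Hence $e_t$ satisfies all $r$ aggregations of the constraints $(m/r)x_j^2\le1$ in $\mathbb R^m$.

With these constraints, the proof of Theorem 3.4 gives a worst ratio of at least $m/r$ for three indefinite objectives. For $m\ge2$, the proof of Theorem 3.2 gives, in the class $\mathcal N$, at least

$$
c\min\Big\{\frac mr,\ \sqrt{\frac mr}+\Big\lfloor\frac p{\lceil8\ln m\rceil}\Big\rfloor^2\Big\}.
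$$
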